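\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wto}{\rightsquigarrow}

\title{\Large\bf A short proof of the rerandomization limit theorem\\ for survival analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerandomization redraws the treatment assignment until the baseline covariates are balanced. Chen and Li (2026) showed that the Kaplan--Meier estimator and its censoring-weighted version keep their Bahadur representations under this design, and that they converge weakly to a truncated Gaussian projection plus an independent Gaussian residual. This article gives a short, self-contained proof. We keep the rejected assignments, so that the units remain independent, and sum over the index of the first accepted assignment. A single inequality then yields both the representation and the limit, without a conditional limit theorem or a change of measure. The expansions needed under simple randomization are derived for both estimators from one exact identity. We also make explicit the conditions on the censoring weights that the theorem requires.
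\end{abstract}

\noindent{\it Keywords:} Bahadur representation; Inverse probability of censoring weighting; Kaplan--Meier estimator; Rejection sampling; Rerandomization

\section{Introduction}

Rerandomization (Morgan and Rubin, 2012) improves covariate balance by drawing assignments repeatedly and using the first one that passes a balance check. Li et al.\ (2018) found its large-sample effect in a finite population: the difference in means behaves like a normal variable plus an independent truncated normal variable. B.~Wang and F.~Li (2024) and Cytrynbaum (2024) obtained the same form for finite-dimensional M-estimators in a super-population, and Han and Wang (2026) studied quantile effects. Chen and Li (2026) carried the theory to censored outcomes. Their main result, Theorem~2, gives a uniform Bahadur representation and a functional limit for the Kaplan--Meier (KM) estimator and the inverse probability of censoring weighted KM (IPCW-KM) estimator.

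The usual route to such results is conditioning. Chen and Li identify the limiting acceptance region, find the joint limit of the estimator and the imbalance, and condition on that region.\footnote{Our comparison is with the outline in their main text. We have not seen their supplement.} In a super-population this route needs extra work. A rejection replaces the assignment but keeps the sample, so the design is not simple randomization conditioned on the acceptance event $\mathcal E_n$. Its likelihood ratio is $\one(\mathcal E_n)/\PP(\mathcal E_n\mid\text{sample})$, and the random denominator must be controlled. The accepted assignments are also dependent, so tightness and the bound on the Bahadur remainder must be carried over to dependent data.

We avoid these steps by giving each unit its whole sequence of candidate assignments, accepted or not. The enlarged units are independent and identically distributed (i.i.d.). The event that candidate $j$ is the first to be accepted involves only $j$ candidates, so the ordinary central limit theorem applies to it. Summing over $j$ gives a geometric series, and the portmanteau theorem finishes the proof. To keep the argument self-contained, we also prove the expansions under simple randomization. One identity covers both estimators, allows atoms in all the time distributions, and needs only pointwise convergence of the weighted risk set.

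The ingredients have precedents. The geometric series is the textbook justification of rejection sampling (Devroye, 1986, Chapter~II). Replacing a conditional limit theorem by a joint limit of several replicates goes back to Hoeffding (1952); see also B\"ucher and Kojadinovic (2019). The closest argument for rerandomization that we know is that of Y.~Wang and X.~Li (2025), who approximate several candidates jointly to study the best-choice design in a finite population. The orthogonal decomposition of the limit is that of Li et al.\ (2018), in the functional form of Chen and Li. The i.i.d.\ expansion uses the Duhamel equation and step-function approximation (Gill and Johansen, 1990; Gill, 1994), together with the projection of Hoeffding (1948). Our contribution is the proof assembled from them.

Section~2 gives the setting and the expansions under simple randomization. Section~3 states the main theorem and its consequence for the debiased machine learning (DML) estimator. Section~4 treats stratification, and Section~5 discusses the scope of the argument. All proofs are in the Supplementary Materials appended below.

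\section{Preliminaries}

\subsection{Assumptions and survival function estimands}

Unit $i=1,\ldots,n$ has covariates $Z_i$ and, for $a=0,1$, a potential event time $T_i(a)\ge0$ and censoring time $C_i(a)\ge0$. Together these form the complete data $\cC_i$. We fix an arm $a$ and a horizon $\tau<\infty$. The estimand is $S(t)=\PP\{T(a)>t\}$ on $[0,\tau]$, with cumulative hazard $\Lambda$. We write $S_C(t)=\PP\{C(a)>t\}$, and $S(t|z)$, $\Lambda(t|z)$, $S_C(t|z)$ for the versions given $Z=z$.

\begin{assumption}[Super-population]\label{a:iid}
The $\cC_i$ are i.i.d., and $\E|Z|^2<\infty$.
\end{assumption}

\begin{assumption}[Censoring mechanism]\label{a:cens}
(i) $T(a)\perp C(a)$. (ii) $T(a)\perp C(a)\mid Z$. (iii) $S(\tau)>0$ and $S_C(\tau)>0$.
\end{assumption}

Part (i) is used only for the KM estimator and part (ii) only for the other estimators. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum over $[0,\tau]$. Integrals $\int_0^t$ include both endpoints, and survival functions equal one at $0-$. Weak convergence, written $\wto$, is in the sense of van der Vaart and Wellner (1996), with processes viewed in $\ell^\infty[0,\tau]$. Probabilities are outer probabilities where necessary, and $\PP_*$ is inner probability.

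\subsection{Simple randomization and rerandomization}

Let $A_{ij}$, $i,j\ge1$, be i.i.d.\ binary variables, independent of the complete data, with $\PP(A_{ij}=a)=\pi_a\in(0,1)$. We call $(A_{1j},\ldots,A_{nj})$ \emph{candidate} $j$. Using any fixed candidate is simple randomization.

Let $Z^\rr$ be the $q$ covariates to be balanced, with mean $\mu$, covariance $\Sigma_Z$ and empirical covariance $\widehat\Sigma_Z$. Under candidate $j$, let $\widehat\pi_{0j},\widehat\pi_{1j}$ be the proportions in the two arms, and let $I_{nj}$ be the mean of $Z^\rr$ in arm $a$ minus its mean in the other arm. For a threshold $c\in(0,\infty)$, put
\[
M_{nj}=n\widehat\pi_{0j}\widehat\pi_{1j}\,I_{nj}^\top\widehat\Sigma_Z^{-1}I_{nj},
\qquad J_n=\min\{j:M_{nj}<c\}.
\]
Rerandomization assigns $A_i=A_{iJ_n}$. If the Mahalanobis distance $M_{nj}$ is undefined, we set it to $c+1$. If no candidate is accepted, any assignment may be used.

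\begin{assumption}[Rerandomization]\label{a:rr}
$\Sigma_Z$ is positive definite.
\end{assumption}

We write $\Sigma_B=(\pi_0\pi_1)^{-1}\Sigma_Z$. Each of Assumptions \ref{a:iid}--\ref{a:rr} is implied by the assumption with the same number in Chen and Li (2026).

\subsection{Survival estimators and their properties under simple randomization}

The observed data are $\cO_i=\cO_i(A_i)$, where $\cO_i(a)$ consists of $a$, $T_i(a)\wedge C_i(a)$, $\one\{T_i(a)\le C_i(a)\}$ and $Z_i$. Let $N_i(t)$ indicate an observed event by time $t$, and let $Y_i(t)$ indicate an observed time of at least $t$. Given an estimated survival function $\widehat S_C(\cdot|z)$, the IPCW-KM estimator is
\[
\widehat S(t)=\prod_{s\le t}\{1-\Delta\widehat\Lambda(s)\},\qquad
\widehat\Lambda(t)=\int_0^t\frac{\sum_i\widehat w_i\,\dd N_i}{\sum_i\widehat w_iY_i},\qquad
\widehat w_i(s)=\frac{\one(A_i=a)}{\pi_a\widehat S_C(s-|Z_i)}.
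\]
A factor common to all the weights cancels. The KM estimator is therefore the case in which $\widehat S_C(t|z)$ is the true marginal function $S_C(t)$. The only property of an estimator that the design argument uses is the following.

\begin{itemize}
\item[(L)] There is a mean-zero Donsker class $\{\varphi(t,\cdot):t\in[0,\tau]\}$ such that, under simple randomization,
\begin{equation}\label{e:bahadur}
\Big\|\sqrt n(\widehat S-S)-\frac1{\sqrt n}\sum_{i=1}^n\varphi(\cdot,\cO_i)\Big\|=o_\PP(1).
\end{equation}
\end{itemize}

Chen and Li (2026, Section~2.3) quote (L) from the literature for both estimators and use it to define the influence functions. We prove it, under two conditions on the weights in the IPCW case. Both refer to simple randomization.

\begin{itemize}
\item[(W1)] We have $\sqrt n\{\widehat S_C(t|z)-S_C(t|z)\}=n^{-1/2}\sum_k\varphi_C(t,z,\cO_k)+R_n(t,z)$, where $\varphi_C$ is jointly measurable, c\`adl\`ag in $t$, and has mean zero for each $(t,z)$. With $\sigma^2(z)=\sup_t\E\varphi_C(t,z,\cO)^2$,
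\[
\frac1n\sum_{i=1}^n\|R_n(\cdot,Z_i)\|^2=o_\PP(1),\qquad
\E\sigma^2(Z)<\infty,\qquad \E\|\varphi_C(\cdot,Z_1,\cO_1)\|<\infty.
\]
\item[(W2)] For some $\epsilon>0$, $S_C(\tau|Z)\ge\epsilon$ almost surely, and $\min_i\widehat S_C(\tau|Z_i)\ge\epsilon$ with probability tending to one.
\end{itemize}

Condition (W1) is the expansion in their Condition (A1), without its Donsker requirement. They state the expansion for each $z$ and ask informally that the estimator be parametric or semiparametric. We ask instead that it hold on average over the covariates, which is less than asking for uniformity in $z$. Condition (W2) is the positivity part of their Condition (C2). Section~S4 shows that the theorem fails if the expansion is only pointwise in $z$, and also if (W2) is omitted.

\begin{proposition}\label{p:iid}
Let Assumptions \ref{a:iid} and \ref{a:cens}(iii) hold. Then (L) holds for the KM estimator under Assumption \ref{a:cens}(i), and for the IPCW-KM estimator under Assumption \ref{a:cens}(ii), (W1) and (W2). The influence function is $\varphi(t,o)=-S(t)\{m(t,o)-g(t,o)\}$, where
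\[
m(t,\cO)=\frac{\one(A=a)}{\pi_a}\int_0^t\frac{\dd N(s)-Y(s)\,\dd\Lambda(s)}{S(s)S_C(s-|Z)},\qquad
g(t,o)=\E\int_0^t\frac{\varphi_C(s-,Z,o)}{S_C(s-|Z)}\,\dd m(s,\cO).
\]
For the KM estimator, $S_C(s-|Z)$ is replaced by $S_C(s-)$ and $g=0$.
\end{proposition}

\section{Asymptotic survival analysis under rerandomization}

\subsection{KM and IPCW-KM estimators}

Let $\Sigma(s,t)=\E\{\varphi(s,\cO)\varphi(t,\cO)\}$, computed under simple randomization, and let $V(t)=\Sigma(t,t)$. Define
\begin{gather*}
\Sigma_{T,B}(t)=\E\big([\varphi\{t,\cO(a)\}-\varphi\{t,\cO(1-a)\}](Z^\rr-\mu)\big),\\
\alpha(t)=\Sigma_B^{-1/2}\Sigma_{T,B}(t),\qquad
\rho(t)=\frac{|\alpha(t)|^2}{V(t)},\qquad U(t)=\frac{\alpha(t)}{|\alpha(t)|}.
\end{gather*}
Where $\alpha(t)=0$, we take $\rho(t)=0$ and let $U(t)$ be a fixed unit vector. Let $L$ be a standard normal vector in $\mathbb R^q$ conditioned on having squared length less than $c$, and put $\kappa(c)=\E L_1^2$.

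\begin{theorem}\label{t:main}
Let Assumptions \ref{a:iid} and \ref{a:rr} hold. Let $\widehat S$ be the KM or IPCW-KM estimator in the setting of Proposition \ref{p:iid}, or any other estimator satisfying (L). Under rerandomization, $\PP(J_n<\infty)\to1$, the representation \eqref{e:bahadur} holds with the same $\varphi$, and
\begin{equation}\label{e:limit}
\sqrt n(\widehat S-S)\ \wto\ \alpha^\top L+\GG^\perp
=V^{1/2}\big\{\rho^{1/2}\,r+(1-\rho)^{1/2}\,\zeta\big\}.
\end{equation}
Here $\GG^\perp$ is a tight mean-zero Gaussian process, independent of $L$, with covariance $\Sigma(s,t)-\alpha(s)^\top\alpha(t)$. The process $r=U^\top L$ is tight, with mean zero, variance $\kappa(c)$ and covariance $\kappa(c)U(s)^\top U(t)$. The process $\zeta=\GG^\perp/\{V(1-\rho)\}^{1/2}$ is standardized Gaussian and independent of $r$, with
\[
\Cov\{\zeta(s),\zeta(t)\}=
\frac{\Sigma(s,t)-\Sigma_{T,B}(s)^\top\Sigma_B^{-1}\Sigma_{T,B}(t)}
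{[V(s)\{1-\rho(s)\}]^{1/2}[V(t)\{1-\rho(t)\}]^{1/2}}.
\]
It is tight on every set on which $V(1-\rho)$ is bounded away from zero. Where $V(1-\rho)=0$, its term in \eqref{e:limit} is read as zero.
\end{theorem}

This is Theorem~2 of Chen and Li (2026), with one correction to the conclusion. They call $\zeta$ tight without restriction, but it can be unbounded near $t=0$ (Section~S4). The limit \eqref{e:limit} itself is tight on all of $[0,\tau]$, and its variance is $V(t)[1-\{1-\kappa(c)\}\rho(t)]$, as they found.

Theorem \ref{t:main} applies to the IPCW-KM estimator whenever (L) holds, whether or not (L) is obtained from (W1) and (W2). The next result shows that no weaker hypothesis could give the theorem.

\begin{proposition}\label{p:converse}
Let Assumptions \ref{a:iid} and \ref{a:rr} hold, and let each $\varphi(t,\cdot)$ have mean zero and finite variance. Suppose that, under rerandomization with every threshold $c$, \eqref{e:bahadur} holds and $\sqrt n(\widehat S-S)$ has a tight weak limit. Then (L) holds.
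\end{proposition}

\subsection{DML estimator}

Westling et al.\ (2024) give conditions under which the cross-fitted DML estimator satisfies (L) with the efficient influence function
\begin{equation}\label{e:eif}
\varphi(t,\cO)=S(t|Z)-S(t)-\frac{\one(A=a)}{\pi_a}S(t|Z)\int_0^t
\frac{\dd N(s)-Y(s)\,\dd\Lambda(s|Z)}{S(s|Z)S_C(s-|Z)}.
\end{equation}
The invariance found by Chen and Li (2026, Theorem~4) then follows from Theorem \ref{t:main}.

\begin{corollary}\label{c:dml}
Under Assumptions \ref{a:iid}, \ref{a:cens}(ii) and \ref{a:rr}, an estimator satisfying (L) with influence function \eqref{e:eif} has the same Bahadur representation and the same Gaussian limit under rerandomization as under simple randomization.
\end{corollary}

\section{Extensions to stratified rerandomization}

Let $D$ be a component of $Z$ with finitely many values $d$, each of probability $\gamma_d>0$. Given the complete data, draw the $A_{ij}$ independently, with probability $\pi_{a[d]}\in(0,1)$ of arm $a$ in stratum $d$. Let $I_{nj}^\star$ be the average of the within-stratum imbalances, weighted by stratum size. Accept a candidate if $nI_{nj}^{\star\top}\widehat\Omega_{nj}^{-1}I_{nj}^\star<c$, where, for each $j$, $\widehat\Omega_{nj}$ tends in probability to a fixed positive definite matrix $\Omega$. Put
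\[
\Sigma_{B^\star}=\sum_d\frac{\gamma_d}{\pi_{0[d]}\pi_{1[d]}}\Cov(Z^\rr\mid D=d).
\]

\begin{theorem}\label{t:strat}
Let Assumption \ref{a:iid} hold, let $\Sigma_{B^\star}$ be positive definite, and let $\widehat S$ satisfy (L) under a single stratified candidate. Define $\alpha$ with $\Sigma_{B^\star}$ and $\E(Z^\rr|D)$ in place of $\Sigma_B$ and $\mu$. Under stratified rerandomization, \eqref{e:bahadur} holds and $\sqrt n(\widehat S-S)\wto\alpha^\top L+\GG^\perp$. Here $\GG^\perp$ is as in Theorem \ref{t:main}, and $L$ is an independent standard normal vector conditioned on $L^\top\Sigma_{B^\star}^{1/2}\Omega^{-1}\Sigma_{B^\star}^{1/2}L<c$. If $\Omega=\Sigma_{B^\star}$, all the conclusions of Theorem \ref{t:main} hold.
\end{theorem}

When $\pi_{a[d]}$ does not depend on $d$, Proposition \ref{p:iid} supplies (L) for the KM and IPCW-KM estimators. We allow a general $\Omega$ because the normalizing matrix printed in Section~4 of Chen and Li (2026) converges to the sum above without the factors $\gamma_d$.

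\section{Discussion}

The design enters the proof through two facts: the imbalance of each candidate is asymptotically linear, and it is asymptotically uncorrelated with linear statistics of the other candidates. Censoring enters only through (L). This separation is why one argument serves all three estimators and both designs.

For the DML estimator we have assumed the expansion under simple randomization and have not reproved it. The argument keeps $q$ and $c$ fixed. It does not cover candidates with fixed arm sizes within strata, whose units are dependent from the start.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Besides the law of large numbers, the central limit theorem, Slutsky's lemma and continuous mapping, we use the following textbook facts. VW stands for van der Vaart and Wellner (1996).

\begin{itemize}
\item[(F1)] In a metric space, $\Theta_n\wto\Theta$ if and only if $\liminf_n\PP_*(\Theta_n\in F)\ge\PP(\Theta\in F)$ for every open $F$ (VW, Theorem~1.3.4).
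\item[(F2)] Bounded processes converge weakly to a tight limit if and only if they are asymptotically tight and their finite-dimensional laws converge. These laws determine the limit (VW, Section~1.5). In particular, a Donsker class remains Donsker when finitely many square-integrable functions are added.
\item[(F3)] A class whose $L_2$ bracketing numbers satisfy $\int_0^1\{\log N_{[\,]}(\delta)\}^{1/2}\dd\delta<\infty$ is Donsker (van der Vaart, 1998, Theorem~19.5). The empirical process of a Donsker class is asymptotically equicontinuous in the standard deviation semimetric (VW, Section~2.1.2).
\end{itemize}

\section{Proof of Theorem \ref{t:main}}

\begin{lemma}[First accepted candidate]\label{l:first}
Let $\Theta_{nj}$ be random maps into a metric space, let $M_{nj}$ be real random variables, and put $J_n=\min\{j:M_{nj}<c\}$. Suppose that, for every $j$,
\[
(\Theta_{nj},M_{nj},M_{n1},\ldots,M_{n,j-1})\wto(\Theta,M,M_1,\ldots,M_{j-1}),
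\]
where the $M_k$ are copies of $M$, independent of each other and of $(\Theta,M)$. If $p=\PP(M<c)>0$ and $\PP(M=c)=0$, then $\PP(J_n<\infty)\to1$ and $\Theta_{nJ_n}$ converges weakly to the law of $\Theta$ given $M<c$.
\end{lemma}

\begin{proof}
Let $F$ be open. The events $E_{nj}=\{\Theta_{nj}\in F,\ M_{nj}<c,\ M_{nk}>c\text{ for all }k<j\}$ are disjoint in $j$, and each is defined by open conditions. Superadditivity of $\PP_*$, Fatou's lemma and (F1) give
\begin{align*}
\liminf_n\PP_*(J_n<\infty,\ \Theta_{nJ_n}\in F)
&\ge\sum_{j\ge1}\liminf_n\PP_*(E_{nj})\\
&\ge\sum_{j\ge1}(1-p)^{j-1}\PP(\Theta\in F,\,M<c)=\PP(\Theta\in F\mid M<c).
\end{align*}
Taking $F$ to be the whole space gives the first claim, and (F1) gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The difference of means can be written exactly as
\begin{equation}\label{e:imb}
\sqrt n\,I_{nj}=\frac1{\sqrt n}\sum_i\frac{\one(A_{ij}=a)-\widehat\pi_{aj}}{\widehat\pi_{0j}\widehat\pi_{1j}}(Z_i^\rr-\mu).
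\end{equation}
The proportions and $\widehat\Sigma_Z$ are consistent, and $n^{-1/2}\sum_i(Z_i^\rr-\mu)=O_\PP(1)$. Hence
\[
M_{nj}=\Big|\frac1{\sqrt n}\sum_ib_{ij}\Big|^2+o_\PP(1),\qquad
b_{ij}=\Sigma_B^{-1/2}\,\frac{\one(A_{ij}=a)-\pi_a}{\pi_0\pi_1}(Z_i^\rr-\mu).
\]
Put $\cO_{ij}=\cO_i(A_{ij})$. Averaging over the single coin $A_{ij}$ shows that
\begin{equation}\label{e:moments}
\E\{b_{ij}\mid\cC_i,(A_{ik})_{k\ne j}\}=0,\qquad
\E(b_{ij}b_{ij}^\top)=\mathbf I_q,\qquad
\E\{\varphi(t,\cO_{ij})b_{ij}\}=\alpha(t).
\end{equation}

Fix $j$. The rows $(\cC_i,A_{i1},\ldots,A_{ij})$ are i.i.d., so (L) and (F2) give
\[
\frac1{\sqrt n}\sum_i\big(\varphi(\cdot,\cO_{ij}),\,b_{ij},\,b_{i1},\ldots,b_{i,j-1}\big)
\wto(\GG,\xi,\xi_1,\ldots,\xi_{j-1}),
\]
where the limit is tight and jointly Gaussian. Put $\GG^\perp=\GG-\alpha^\top\xi$. It is tight, since $|\alpha|^2\le V$ is bounded. By \eqref{e:moments}, the elements $\GG^\perp,\xi,\xi_1,\ldots,\xi_{j-1}$ are uncorrelated, hence independent. The vectors are standard normal, and $\GG^\perp$ has covariance $\Sigma(s,t)-\alpha(s)^\top\alpha(t)$.

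Let $\Theta_{nj}$ be the pair consisting of $\sqrt n(\widehat S-S)$ and the norm on the left of \eqref{e:bahadur}, both computed from candidate $j$. By (L) and Slutsky's lemma, Lemma \ref{l:first} applies with $\Theta=(\alpha^\top\xi+\GG^\perp,0)$ and $M=|\xi|^2\sim\chi_q^2$. Conditioning on $M<c$ turns $\xi$ into $L$ and does not affect $\GG^\perp$. Therefore
\[
\Theta_{nJ_n}\wto(\alpha^\top L+\GG^\perp,\ 0).
\]
The first coordinate is \eqref{e:limit}, and the second is \eqref{e:bahadur} under rerandomization. By spherical symmetry, $\E L=0$ and $\E LL^\top=\kappa(c)\mathbf I_q$. The statements about $r$ and $\zeta$ now follow from their definitions, since bounded linear maps preserve tightness.
\end{proof}

\section{Proof of Proposition \ref{p:iid}}

In this section the data are i.i.d., and $K$ denotes a finite constant that may change from line to line. Integrators vanish at $0-$, so their variation includes any jump at zero.

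A \emph{grid} is a deterministic finite set $0=t_0<t_1<\cdots$ ending at $\tau$. For a finite measure $\nu$ on $[0,\tau]$ and $\delta>0$, the quantiles of $\nu$ give a grid of at most $2+\nu([0,\tau])/\delta$ points whose open cells $(t_{l-1},t_l)$ have mass at most $\delta$.

Call a sequence of processes \emph{nearly stepwise} if, for each $\delta>0$, there is a grid such that, for all large $n$ and with probability at least $1-\delta$, the oscillation on every $[t_{l-1},t_l)$ is at most $\delta$. The property is preserved by sums and by uniformly $o_\PP(1)$ changes. A nearly stepwise sequence that is $o_\PP(1)$, or $O_\PP(1)$, at each $t$ is so uniformly in $t$. The next lemma is the standard bracketing argument for monotone processes (compare VW, Example~2.11.16).

\begin{lemma}\label{l:bv}
Let $f(\cdot,\cO)$ be a mean-zero c\`adl\`ag process whose total variation $v$ satisfies $\E v^2<\infty$. Then $\{f(t,\cdot)\}$ is Donsker, and $n^{-1/2}\sum_if(\cdot,\cO_i)$ is nearly stepwise.
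\end{lemma}

\begin{proof}
Take the grid above for $\nu(E)=\E(v\int_E|\dd f|)$, and let $v_l$ be the variation of $f$ on $(t_{l-1},t_l)$. Then $\E v_l^2\le\E(vv_l)\le\delta$. The brackets $f(t_{l-1},\cdot)\pm v_l$, together with $f(\tau,\cdot)$, cover the class. There are $O(1/\delta)$ of them, each of $L_2$ size at most $2\sqrt\delta$. Both claims follow from (F3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:iid}]
Write $G_i(s)=S_C(s-|Z_i)$, $\widehat G_i(s)=\widehat S_C(s-|Z_i)$, $w_i=\one(A_i=a)/(\pi_aG_i)$ and $m_i=m(\cdot,\cO_i)$. For the KM estimator take $G_i=\widehat G_i=S_C(\cdot-)$, $\varphi_C=R_n=0$ and $\epsilon=S_C(\tau)$. We work on the event that $\widehat G_i\ge\epsilon$ for all $i$.

\medskip\noindent\emph{Step 1: an exact identity.}
Integrating out the censoring time under Assumption \ref{a:cens} gives
\[
\E\{w_i(s)Y_i(s)\}=S(s-),\qquad \E\{w_i(s)\,\dd N_i(s)\}=S(s-)\,\dd\Lambda(s).
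\]
Thus $m_i$ has mean zero. Its variation is at most $K$, since $\Lambda(\tau)\le1/S(\tau)$. The product rule gives the Duhamel equation $\dd(\widehat S/S)(s)=-\{\widehat S(s-)/S(s)\}\,\dd(\widehat\Lambda-\Lambda)(s)$. Put $\widehat Y=n^{-1}\sum_i\widehat w_iY_i$. Whenever $\widehat Y>0$ on $[0,\tau]$, it follows that
\begin{equation}\label{e:duhamel}
\sqrt n\{\widehat S(t)-S(t)\}=-S(t)\int_0^tH_n\,\dd\Psi_n,
\end{equation}
where
\[
H_n(s)=\frac{\widehat S(s-)}{\widehat Y(s)},\qquad
\Psi_n(t)=\frac1{\sqrt n}\sum_i\int_0^t\frac{G_i}{\widehat G_i}\,\dd m_i.
\]

\medskip\noindent\emph{Step 2: the estimated weights.}
We show that
\begin{equation}\label{e:psi}
\Big\|\Psi_n-\frac1{\sqrt n}\sum_i(m-g)(\cdot,\cO_i)\Big\|=o_\PP(1).
\end{equation}
For the KM estimator the left side is zero, and this step can be skipped.

Put $\beta_{ik}(s)=\varphi_C(s-,Z_i,\cO_k)/G_i(s)$, with $\beta_{ik}(0)=0$. Given $\cO_i$, the $\beta_{ik}(s)$ with $k\ne i$ are independent, with mean zero and variance at most $\sigma^2(Z_i)/\epsilon^2$. These properties pass to left limits by uniform integrability and Fatou's lemma. Hence $Q=\E\int_0^\tau\beta_{12}^2\,|\dd m_1|$ is finite, and
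\[
\eta_i=\frac1{\sqrt n}\sum_{k\ne i}\beta_{ik},\qquad
Q_n=\frac1n\sum_i\int_0^\tau\eta_i^2\,|\dd m_i|
\qquad\text{satisfy}\qquad \E Q_n\le Q.
\]
By Fubini's theorem and the Cauchy--Schwarz inequality, $g$ has mean zero and its total variation has second moment at most $KQ$. So Lemma \ref{l:bv} applies to $g$.

Let $e_i=\sqrt n(\widehat G_i/G_i-1)$. By (W1), $\|e_i-\eta_i\|\le\{\|R_n(\cdot,Z_i)\|+\Phi_i/\sqrt n\}/\epsilon$, where $\Phi_i=\|\varphi_C(\cdot,Z_i,\cO_i)\|$. Since $\E\Phi_1<\infty$, we have $n^{-2}\sum_i\Phi_i^2\le(\max_i\Phi_i/n)\,n^{-1}\sum_i\Phi_i=o_\PP(1)$. Therefore $d_n=n^{-1}\sum_i\|e_i-\eta_i\|^2=o_\PP(1)$. Substituting the identity $G_i/\widehat G_i=1-e_i/\sqrt n+(e_i^2/n)G_i/\widehat G_i$ in $\Psi_n$ gives
\[
\Big\|\Psi_n-\frac1{\sqrt n}\sum_im_i+\Gamma_n\Big\|\le Kd_n^{1/2}+\frac{K(Q_n+d_n)}{\sqrt n}=o_\PP(1),
\qquad\Gamma_n(t)=\frac1n\sum_i\int_0^t\eta_i\,\dd m_i.
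\]

It remains to compare $\Gamma_n$ with $n^{-1/2}\sum_kg(\cdot,\cO_k)$. For fixed $t$,
\[
\Gamma_n(t)-\frac{n-1}{n^{3/2}}\sum_kg(t,\cO_k)
=\frac1{n^{3/2}}\sum_{i\ne k}\Big\{\int_0^t\beta_{ik}\,\dd m_i-g(t,\cO_k)\Big\}.
\]
Each summand is square integrable and has mean zero given either one of $\cO_i$ and $\cO_k$. Summands with different pairs $\{i,k\}$ are thus uncorrelated, and the right side has second moment $O(1/n)$. The comparison therefore holds at each $t$.

By Cauchy--Schwarz, the squared oscillation of $\Gamma_n$ on $[t_{l-1},t_l)$ is at most
\[
Q_n\cdot\frac1n\sum_i\int_{(t_{l-1},t_l)}|\dd m_i|.
\]
The first factor is $O_\PP(1)$ and does not depend on the grid. The second tends to the mass of the open cell under the finite measure $\E|\dd m_1|$. Hence $\Gamma_n$ is nearly stepwise. So is $n^{-1/2}\sum_kg(\cdot,\cO_k)$, by Lemma \ref{l:bv}. The comparison is therefore uniform in $t$, which proves \eqref{e:psi}.

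\medskip\noindent\emph{Step 3: replacing $H_n$ by one.}
By \eqref{e:psi} and Lemma \ref{l:bv}, $\Psi_n$ is nearly stepwise and $\|\Psi_n\|=O_\PP(1)$. The functions $\widehat w_i$, $Y_i$ and $\widehat S(\cdot-)$ are monotone, left-continuous and uniformly bounded. Also $\widehat Y\ge n^{-1}\sum_i\one(A_i=a)Y_i(\tau)$, whose limit is at least $\pi_a\epsilon S(\tau)>0$. So, with probability tending to one, \eqref{e:duhamel} holds and $H_n$ is left-continuous with supremum and variation at most $K$. For any c\`adl\`ag $u$ of bounded variation, integration by parts then gives
\begin{equation}\label{e:parts}
\Big|\int_0^tH_n\,\dd u\Big|=\Big|H_n(t)u(t)-\int_{[0,t)}u\,\dd H_n\Big|\le K\|u\|.
\end{equation}

Taking $u=\Psi_n$ shows that $\|\widehat S-S\|=O_\PP(n^{-1/2})$. For fixed $s$, we have $|\widehat w_i(s)-w_i(s)|\le K|e_i(s)|/\sqrt n$ and $n^{-1}\sum_i|e_i(s)|=O_\PP(1)$ by Step~2; for the KM estimator, $\widehat w_i=w_i$. The law of large numbers thus gives $\widehat Y(s)\to S(s-)$. Hence $H_n(s)\to1$ in probability for each $s$.

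Given a grid, let $\Psi_n^\circ(t)$ be the value of $\Psi_n$ at the last grid point not exceeding $t$. Applying \eqref{e:parts} to $u=\Psi_n-\Psi_n^\circ$ yields
\[
\Big\|\int_0^{\cdot}(H_n-1)\,\dd\Psi_n\Big\|
\le(K+1)\|\Psi_n-\Psi_n^\circ\|+2\|\Psi_n\|\sum_l|H_n(t_l)-1|.
\]
The last term is $o_\PP(1)$ for every grid. The preceding term is made arbitrarily small in probability by the choice of grid. The left side is therefore $o_\PP(1)$, and \eqref{e:duhamel} and \eqref{e:psi} give \eqref{e:bahadur} with $\varphi=-S\,(m-g)$. This process has mean zero and square-integrable variation, so it is Donsker by Lemma \ref{l:bv}.
\end{proof}

\section{Proofs of the remaining results}

\begin{proof}[Proof of Proposition \ref{p:converse}]
On $\{J_n=1\}$, rerandomization produces the same data as the first candidate. By \eqref{e:imb}, this event has limiting probability $\PP(\chi_q^2<c)$, which tends to one as $c\to\infty$. Hence \eqref{e:bahadur} and the asymptotic tightness of $\sqrt n(\widehat S-S)$ both hold under simple randomization. Then $n^{-1/2}\sum_i\varphi(\cdot,\cO_i)$ is asymptotically tight too. The central limit theorem and (F2) show that the class is Donsker.
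\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dml}]
In $\varphi\{t,\cO(a)\}-\varphi\{t,\cO(1-a)\}$, the term $S(t|Z)-S(t)$ cancels. The remaining integral has mean zero given $Z$, because Assumption \ref{a:cens}(ii) gives $\E\{\dd N(s)\mid Z\}=\E\{Y(s)\mid Z\}\,\dd\Lambda(s|Z)$ in arm $a$. So $\alpha=0$ in Theorem \ref{t:main}. If the estimator uses random folds, drawn independently of the data, we use the same folds for all candidates and the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:strat}]
Applying \eqref{e:imb} within each stratum gives $\sqrt n\,I_{nj}^\star=\Sigma_{B^\star}^{1/2}\,n^{-1/2}\sum_ib_{ij}+o_\PP(1)$, where now
\[
b_{ij}=\Sigma_{B^\star}^{-1/2}\,\frac{\one(A_{ij}=a)-\pi_{a[D_i]}}{\pi_{0[D_i]}\pi_{1[D_i]}}\{Z_i^\rr-\E(Z_i^\rr\mid D_i)\}.
\]
The rows are still i.i.d., and \eqref{e:moments} still holds. The proof of Theorem \ref{t:main} applies with $M=\xi^\top\Sigma_{B^\star}^{1/2}\Omega^{-1}\Sigma_{B^\star}^{1/2}\xi$, which satisfies $\PP(M<c)>0$ and $\PP(M=c)=0$.
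\end{proof}

\section{Three examples concerning the statement}

In each example $Z=Z^\rr$ is uniform on $(0,1)$, the potential times are the same in both arms, and $\tau=1$. Assumptions 1--3 and Condition (C1) of Chen and Li (2026) hold. In the first two examples, the expansion in their (A1) holds for each $z$ with $\varphi_C=0$, yet $\sqrt n(\widehat S-S)$ has no weak limit under simple randomization. By Proposition \ref{p:converse}, the conclusion of Theorem \ref{t:main} then fails for some $c$.

\medskip\noindent\emph{The weights must be controlled.}
Let $C=2$ with conditional probability $Z$, and $C=1/2$ otherwise. Let $T$ be uniform on $\{1,2\}$ and independent of $(C,Z)$, and use the true function $\widehat S_C(t|z)=S_C(t|z)$. With $v_i=\one(A_i=a,C_i=2)/Z_i$,
\[
\sqrt n\{\widehat S(1)-S(1)\}=\frac{n^{-1/2}\sum_iv_i(T_i-3/2)}{n^{-1}\sum_iv_i}.
\]
The denominator tends to $\pi_a$. The summands of the numerator are symmetric with infinite variance. By Fatou's lemma, their characteristic function $\chi$ satisfies $n\{1-\chi(u/\sqrt n)\}\to\infty$ for $u\ne0$. Hence $\chi(u/\sqrt n)^n\to0$, and there is no weak limit.

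\medskip\noindent\emph{An expansion for each fixed $z$ is not enough.}
Let $C=3$. Let $T=2$ with conditional probability $Z$, and $T=1$ otherwise. Put $\widehat S_C(t|z)=1/(1+z)$ if $t\ge1/2$ and $z\in\{Z_1,\ldots,Z_n\}$, and $\widehat S_C(t|z)=1$ otherwise. For each fixed $z$ this estimator is almost surely exact on $[0,1]$, and (W2) holds. Nevertheless $\widehat S(1)\to\E\{(1+Z)Z\}/\E(1+Z)=5/9$, whereas $S(1)=1/2$.

\medskip\noindent\emph{The process $\zeta$ need not be tight.}
Let $C=3$, and let $T$ be uniform on $(0,2)$ and independent of $Z$. The KM estimator is the empirical survival function in arm $a$, and $\alpha=0$. Thus $\zeta(t)$ is a standardized Brownian bridge evaluated at $t/2$. By the law of the iterated logarithm, it is almost surely unbounded as $t\downarrow0$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{Journal of Theoretical Probability} 32, 1145--1165.

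Chen, X. and Li, F. (2026). Asymptotic theory of rerandomization for survival analysis. arXiv:2604.23393.

Cytrynbaum, M. (2024). Finely stratified rerandomization designs. arXiv:2407.03279.

Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

Gill, R. D. (1994). Lectures on survival analysis. In \emph{Lectures on Probability Theory (Saint-Flour XXII)}, Lecture Notes in Mathematics 1581. Springer.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics} 18, 1501--1555.

Han, T. and Wang, Y. (2026). Rerandomization for quantile treatment effects. arXiv:2601.12540.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23, 169--192.

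Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proceedings of the National Academy of Sciences} 115, 9157--9162.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics} 40, 1263--1282.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, B. and Li, F. (2024). Asymptotic inference with flexible covariate adjustment under rerandomization and stratified rerandomization. arXiv:2406.02834.

Wang, Y. and Li, X. (2025). Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. \emph{Journal of Econometrics}; arXiv:2312.02513.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{Journal of the American Statistical Association} 119, 1541--1553.

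\endgroup
\end{document}
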